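# Exponential Traps for Markov Chain Subgraph Detection with Imperfect Side-information

Claude

*Autonomous unpublished manuscript*

***Abstract*— Kadavankandy, Avrachenkov, Cottatellucci and Sundaresan showed that any fixed fraction of imperfect cues lets Belief Propagation (BP) recover a hidden subgraph of size K = κn at every signal-to-noise ratio λ > 0, as κ → 0. We show that this does not extend to local Markov chains on the posterior that BP approximates. We work in their regime: n → ∞, large constant degree and small κ. For every fixed cue accuracy below one, such a chain, started from equilibrium on the background graph, misses almost all of the subgraph for exponential time. If the number of correct cues is below a constant times K√(κ log(1/κ)/λ), then no temperature and no weight on the cues removes the trap. This order is tight. Above a larger constant, and with at most K/2 false cues on average, a Metropolis chain that overweights the cues succeeds in linear time from every start. For fixed cue accuracy, the cue fraction that these chains need is of the order of the square root of one that suffices for BP.**

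***Index Terms*— Subgraph detection, side-information, Markov chain Monte Carlo, overlap gap property**

## I. Introduction and Related Literature

Locating a small dense group of nodes in a sparse network is a basic task in anomaly detection, and a few suspects are often known in advance. In the usual model, a hidden set of K = κn nodes has edge probability p = a/n, and all other pairs have edge probability q = b/n. The signal-to-noise ratio is

$$\lambda=\frac{K^2(p-q)^2}{(n-K)q}.$$

Without side-information, BP recovers the set as κ → 0 when λ > 1/e, and fails when λ < 1/e [3], [4]. Kadavankandy et al. [1], [2] added about αK cues, a fraction β of which are correct. They proved that BP then succeeds for all fixed α, β, λ > 0. Other kinds of side-information were treated in [5].

BP is one way to approximate the posterior. The other standard way is Markov chain Monte Carlo, and we ask whether cues remove the barrier for it too.

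Without cues, local chains are known to be weaker than message passing. This was shown for hidden cliques in [6], [7] and for sparse principal component analysis in [8], [9]. A physical explanation through glassy states was given in [10]. Gamarnik and Zadik [11] predicted that the dense subgraphs of the hidden clique model have an overlap gap up to clique size $n^{2/3}$, and El Cheairi and Gamarnik [12] pursued this prediction. That size corresponds to λ ≈ 1/κ.

The closest work is by Gamarnik, Jagannath and Sen [13], who studied the Gaussian analogue of our model with K = κn and no cues. They proved an overlap gap when λ/κ is at most a small fixed power of 1/κ. This range does not reach constant λ, which is the regime of [1].

*Our Contributions:* Write

$$L=\log(1/\kappa),\qquad r=\sqrt{\lambda(1-\kappa)/\kappa}.$$

We consider chains on K-sets that reward edges and give a weight w to each cue. For fixed λ, small κ and large b, we prove the following.

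1. The chain is trapped for exponential time, at every temperature, if either w is below a constant times √L or αβ is below a constant times √L/r (Theorem 1). The Bayes weight is about L/r for every fixed β < 1, so it always meets the first condition.
2. Both orders are tight when α(1−β) ≤ 1/2, the first for fixed αβ and the second for a suitable w (Theorem 2).
3. Without cues, the overlap gap holds for $3\sqrt L\le r\le\kappa^{-1+\delta}$, for any fixed δ > 0 (Corollary 2). This extends the range of [13] past the BP threshold, to nearly λ = 1/κ.

The lower bound starts the chain from equilibrium on the background graph, so it bounds the worst-case hitting time. It makes no claim about other starts, such as a uniformly random set.

The barrier is too shallow to detect by estimating two free energies separately. Our main tool compares them directly. We shrink the noise on the relevant nodes by a factor √(1−y), which costs O(y), and convert the freed variance into a gain of order √y.

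*Notation:* We write $e_G(U)$ for the number of edges of G inside U, and Δ for symmetric difference. Given θ > 0, the soft maximum is $\operatorname{sm}_i x_i=\theta^{-1}\log\sum_i e^{\theta x_i}$. The abbreviation whp means with probability tending to one as n → ∞.

Section II gives the model and Section III the chains. Section IV proves the two theorems, Section V compares them with BP, and Section VI concludes.

## II. System Model

Let S be a uniformly random K-subset of V = {1,…,n}, and let $\sigma_i=1\{i\in S\}$. Let $G_0$ be an independent Erdős–Rényi graph with edge probability q, called the *background graph*. Let $G_1$ contain each pair inside S independently with probability p′ = (p−q)/(1−q). The observed graph is $G=G_0\cup G_1$, which has the law used in [1].

Given S, the cue indicators $c_i$ are independent of each other and of the edges, with

$$\mathbb P(c_i=1\mid\sigma_i=1)=\alpha\beta,\qquad \mathbb P(c_i=1\mid\sigma_i=0)=\frac{\kappa\alpha(1-\beta)}{1-\kappa}.$$

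Here 0 ≤ α ≤ 1 and 0 < β ≤ 1. The cue set is C. Whp,

$$|S\cap C|=(\alpha\beta+o(1))K,\qquad |C\setminus S|=(\alpha(1-\beta)+o(1))K.$$

We first fix κ, λ, α and β, then take a sufficiently large constant b, and then let n → ∞. Note that $r=\kappa(a-b)/\sqrt{\kappa b}$.

## III. Metropolis Algorithm

Choose a cue weight w ≥ 0 and an inverse temperature θ > 0. Both are deterministic but may depend on n and b. In particular, w may be so large that the cues are in effect pinned. For a K-set U, define

$$H(U)=\frac{e_G(U)}{\sqrt{\kappa b}}+w|U\cap C|,\qquad \pi(U)\propto e^{\theta H(U)}.$$

For α > 0 and β < 1, Bayes' rule shows that π is the posterior of S when

$$\theta=\sqrt{\kappa b}\,\log\frac{p(1-q)}{q(1-p)},\qquad \theta w=\log\frac{\beta(1-\kappa-\kappa\alpha(1-\beta))}{\kappa(1-\beta)(1-\alpha\beta)}.\tag{1}$$

This θ tends to r as n → ∞ and then b → ∞.

**Algorithm 1** Metropolis with cues

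1. Start from a K-set U.
2. At the points of a rate-one Poisson process, draw i ∈ U and j ∉ U uniformly and put U′ = (U∖{i}) ∪ {j}.
3. Move to U′ with probability $\min\{1,e^{\theta(H(U')-H(U))}\}$.

The lower bound applies to any chain that preserves π and exchanges a limited number of nodes per step. It uses the initial law

$$\mu(U)\propto e^{\theta H_0(U)},\qquad H_0(U)=\frac{e_{G_0}(U)}{\sqrt{\kappa b}}+w_0|U\cap C|,\qquad w_0\in\{0,w\}.$$

Thus μ is the equilibrium before the subgraph is planted, without or with the cues. If $w_0=0$, it is independent of (S,C).

**Lemma 1** *If $U_0\sim\mu$ and the chain preserves π, then for every t and every family $\mathcal B$ of K-sets,*

$$\mathbb P(U_t\in\mathcal B)\le\mu(\mathcal B)\exp\Big(\theta\max_{U\in\mathcal B}\big(H(U)-H_0(U)\big)\Big).$$

*Proof:* Let Z and $Z_0$ be the normalizing constants of π and μ. Since $H\ge H_0$, we have $\mu\le(Z/Z_0)\pi$ pointwise. The chain preserves this inequality. Hence $\mathbb P(U_t\in\mathcal B)\le Z_0^{-1}\sum_{U\in\mathcal B}e^{\theta H(U)}$. □

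## IV. Asymptotic Error Analysis

We need two standard tools. The first is a symmetry bound of the kind used for free energy wells in [8].

**Lemma 2** *Let ν be a random probability measure on K-sets. Suppose its law is invariant under permutations of a set V′ with |V′| ≥ n/2. For R ⊂ V′ and j ≥ 1,*

$$\mathbb E\,\nu(|U\cap R|\ge j)\le\Big(\frac{2eK|R|}{nj}\Big)^j.$$

*Proof:* By invariance, we may take R to be a uniformly random subset of V′ of its size. A given j-subset of U lies in R with probability at most $(2|R|/n)^j$. There are at most $(eK/j)^j$ such subsets. □

The second is the Sudakov–Fernique inequality for soft maxima.

**Lemma 3** *[14] Let X and X′ be centred Gaussian vectors with $\mathbb E(X_i-X_j)^2\le\mathbb E(X'_i-X'_j)^2$ for all i, j. For any constants $\phi_i$,*

$$\mathbb E\operatorname{sm}_i(X_i+\phi_i)\le\mathbb E\operatorname{sm}_i(X_i'+\phi_i).$$

Indeed, along the usual Gaussian interpolation, the derivative is θ/4 times a Gibbs average of the differences of these squared increments. We also use that M centred Gaussians of variance at most v have expected maximum at most $\sqrt{2v\log M}$.

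The next proposition shows that, in the background graph, each node forced into a small prescribed set costs order √L in score. Lemma 2 alone gives a cost of order L/θ, which vanishes at low temperature.

**Proposition 1** *Fix δ ∈ (0,1). Let κ ≤ κ₀(δ) and $\kappa^{1-\delta/2}\le s\le1/4$. Let C and R be sets independent of $G_0$, with |C| ≤ 2K and K/2 ≤ |R| ≤ 3K. Assume that $w_0=0$ or R ∩ C = ∅. Put*

$$\mathcal B=\{U: sK\le|U\cap R|\le2sK\}.$$

*For b sufficiently large, independently of θ and $w_0$, whp*

$$\mu(|U\cap R|\ge sK)\le e^{-\delta sKL/4},\tag{2}$$

$$\mu(\mathcal B)\le\exp\Big(-\frac{\delta}{200}\max\{\theta,\sqrt L\}\,sK\sqrt L\Big).\tag{3}$$

*Proof:* Condition on C and R. Apply Lemma 2 with V′ = V if $w_0=0$, and V′ = V∖C otherwise. For small κ, it bounds the expectation of the left side of (2) by

$$(6e\kappa/s)^{sK}\le e^{-\delta sKL/3}.$$

Markov's inequality gives (2), and (2) implies (3) when θ ≤ √L. From now on θ ≥ √L.

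We first treat a Gaussian model. Let $V_0=V\setminus R$, and let P be a finite set disjoint from $V_0$, called the pool. With independent standard Gaussians $g_{ij}$ indexed by ordered pairs of $V_0\cup P$, put

$$X(U)=\frac1{\sqrt{2K}}\sum_{i,j\in U}g_{ij}.$$

For $W\subset V_0$ and T ⊂ P, put

$$Y(T,W)=X(T\cup W)-X(W),\qquad \phi(W)=w_0|W\cap C|.$$

The process Y is independent of $(X(W))_W$. If u = |W∩W′| and t = |T∩T′|, then

$$\mathbb E\,X(W)X(W')=\frac{u^2}{2K},\qquad \mathbb E\,Y(T,W)Y(T',W')=\frac{t(2u+t)}{2K}.\tag{4}$$

For k ≤ K/2 and m = K−k, define

$$\Phi_P(k,x)=\mathbb E\operatorname*{sm}_{|W|=m,\ |T|=k}\big[X(W)+\phi(W)+xY(T,W)\big].$$

This is convex in x. By Jensen's inequality it is smallest at x = 0, so it is nondecreasing for x ≥ 0. Moreover,

$$\Phi_P(k,0)=\Psi(k)+\theta^{-1}\log\binom{|P|}{k},$$

where Ψ(k) does not depend on P. The original node set corresponds to P = R.

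*Step 1: the pool nodes contribute little.* By (4), the squared increment of Y is

$$\frac{2k(m-u)+(2u+k+t)(k-t)}{K}\le\frac{2k}{m}\cdot\frac{m^2-u^2}{K}+2(k-t).$$

Here $(m^2-u^2)/K$ is the squared increment of X(W). Also, 2(k−t) is that of $\sum_{i\in T}\xi_i$, for new independent standard Gaussians $\xi_i$. Lemma 3 therefore lets us bound X(W)+xY(T,W) by

$$\sqrt{1+2x^2k/m}\;X(W)+x\sum_{i\in T}\xi_i.$$

Since $\log\binom nm\le2KL$, we have $\mathbb E\max_WX(W)\le m\sqrt{2L}$. Using $\sqrt{1+2z}\le1+z$, we obtain for x ≥ 0

$$\Phi_P(k,x)\le\Phi_P(k,0)+x^2k\sqrt{2L}+x\sqrt{2k\log\tbinom{|P|}{k}}.\tag{5}$$

Now fix k with sK ≤ k ≤ 2sK. Then $\log\binom{|R|}k\le k\log(3e/s)\le kL$, so (5) gives

$$\Phi_R(k,2)-\Phi_R(k,0)\le9k\sqrt L.$$

For 0 < y < 1 we have $1-\sqrt{1-y}\le y$. Convexity and monotonicity then yield

$$\Phi_R(k,1)-\Phi_R(k,\sqrt{1-y})\le y\big(\Phi_R(k,2)-\Phi_R(k,1)\big)\le9yk\sqrt L.\tag{6}$$

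*Step 2: a larger pool gives a gain.* Let $N=\lfloor\kappa^{-\delta/4}\rfloor$ and P = R × {1,…,N}. A k-set T ⊂ R and a map z : T → {1,…,N} determine the k-set

$$T_z=\{(i,z_i):i\in T\}\subset P.$$

Put v = (2m+k)/(2K), which is at least 3/4. With new independent standard Gaussians $\xi_{i,l}$, compare $Y(T_z,W)$ with

$$Y'(T,z,W)=\sqrt{1-y}\;Y(T,W)+\sqrt{yv}\sum_{i\in T}\xi_{i,z_i}.$$

Both have variance kv. Put $t_*=|T_z\cap T'_{z'}|$, so that $t_*\le t$. The covariance of Y′ is

$$(1-y)\frac{t(2u+t)}{2K}+yvt_*\ \ge\ \frac{t_*(2u+t_*)}{2K},$$

and the right side is the covariance of $Y(T_z,W)$. So Y′ has the smaller increments. By Lemma 3,

$$\Phi_P(k,1)\ge\mathbb E\operatorname*{sm}_{W,T,z}\big[X(W)+\phi(W)+Y'(T,z,W)\big].$$

For each T, keep only the map z that maximizes every $\xi_{i,z_i}$. Jensen's inequality, applied to these maxima, gives

$$\Phi_P(k,1)\ge\Phi_R(k,\sqrt{1-y})+k\sqrt{yv}\;\mathbb E\max_{l\le N}\xi_{1,l}.$$

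The last expectation is asymptotic to $\sqrt{2\log N}$, so it exceeds $\sqrt{\delta L/3}$ for small κ. Use (6) and choose y = δ/36². Then

$$\Phi_P(k,1)\ge\Phi_R(k,1)+k\sqrt L\Big(\tfrac12\sqrt{y\delta}-9y\Big)=\Phi_R(k,1)+\frac{\delta}{144}k\sqrt L.\tag{7}$$

*Step 3: the larger pool is hardly used.* Consider the Gibbs measure on all K-subsets of $V_0\cup P$. Its law is invariant under permutations of $P\cup(V_0\setminus C)$. Put $j_0=\lceil40\kappa NK\rceil$. Since |P| ≤ 3NK, Lemma 2 bounds the expected mass of $\{|U\cap P|\ge j_0\}$ by $2^{-j_0}$.

So whp the soft maximum over all K-sets is within O(log n) of the soft maximum over one layer $\{|U\cap P|=j\}$ with $j\le j_0$. Each of these soft maxima is √K-Lipschitz in the Gaussians. By Gaussian concentration, they are all within o(n) of their means whp. Therefore

$$\Phi_P(k,1)\le\max_{j\le j_0}\Phi_P(j,1)+o(n).$$

For $j\le j_0$ we have $\log\binom{|P|}j\le j_0\log(e|P|/j_0)\le j_0L$. Together with (5) and θ ≥ √L, this gives

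$$\Phi_P(j,1)\le\Psi(j)+4j_0\sqrt L\le\Phi_R(j,1)+4j_0\sqrt L.$$

Let $\Phi_{\rm all}$ be the expected soft maximum of X+φ over all K-subsets of V. Then $\Phi_R(j,1)\le\Phi_{\rm all}$. Also $j_0/(sK)\le41\kappa^{\delta/4}$. Combining these facts with (7), for small κ and large n,

$$\Phi_R(k,1)\le\Phi_{\rm all}-\frac\delta{150}sK\sqrt L,\qquad sK\le k\le2sK.\tag{8}$$

*Step 4: return to the graph.* We use Lindeberg replacement [15], in the spirit of the comparison of sparse graphs with Gaussian models in [16]. Let $A^0$ be the adjacency matrix of $G_0$. Up to an additive constant,

$$H_0(U)=\sum_{i<j,\ i,j\in U}x_{ij}+w_0|U\cap C|,\qquad x_{ij}=\frac{A^0_{ij}-q}{\sqrt{\kappa b}}.$$

These variables have mean 0, variance (1−q)/K and third absolute moment at most $1/(K\sqrt{\kappa b})$. The off-diagonal coefficients of X have variance 1/K, and its diagonal contributes O(√n) in expectation.

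Over any nonempty family of K-sets, the soft maximum has second and third derivatives in $x_{ij}$ bounded by θ and θ². For $\theta\le b^{1/6}$, replacing the variables one at a time thus changes its mean by

$$O_\kappa(\theta^2b^{-1/2})n+o(n).$$

For larger θ, first lower θ to $b^{1/6}$ in both models. This changes each soft maximum by at most $nb^{-1/6}$. So the two means differ by $O_\kappa(b^{-1/6})n+o(n)$, uniformly in θ, in $w_0$ and in the family. Take b so large that this is at most $\delta sK\sqrt L/2000$.

Finally, the edge-exposure martingale of each soft maximum has increments at most $(\kappa b)^{-1/2}$ and total conditional variance at most n/κ. By Freedman's inequality [17], a deviation of $n^{2/3}$ has probability $\exp(-\Omega(n^{1/3}))$. A union bound over k and (8) give, whp,

$$\mu(\mathcal B)\le n\exp\Big(-\theta\Big(\frac\delta{150}-\frac\delta{1000}-o(1)\Big)sK\sqrt L\Big).$$

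This implies (3). □

We can now state the lower bound.

**Theorem 1** *Fix δ ∈ (0,1) and put ε = δ/5000. Let κ ≤ κ₀(δ),*

$$\sqrt L\le r\le\kappa^{-1+\delta},\qquad s=\varepsilon\sqrt L/r.$$

*Assume one of the following:*

- *(A) w ≤ ε√L, in which case we take $w_0=0$;*
- *(B) αβ ≤ s/2, with w arbitrary, in which case we take $w_0=w$.*

*For b sufficiently large and any θ > 0, the following holds whp. Every chain that starts from μ, preserves π and exchanges at most sK nodes per step satisfies*

$$\mathbb P\Big(|U_t\cap S|\le2sK\ \text{ for all }t\le e^{\varepsilon sKL}\Big)\ge1-e^{-\varepsilon sKL}.$$

*Proof:* Take R = S ∪ C in case (A), and R = S∖C in case (B). In case (B), whp |S∩C| ≤ sK. For small κ, the hypotheses of Proposition 1 hold whp in both cases.

A binomial variable B satisfies $\mathbb E2^B\le e^{\mathbb EB}$, so $\mathbb P(B\ge2\mathbb EB+n)\le2^{-n}$. Hence whp

$$e_{G_1}(T)\le p'|T|^2+n\qquad\text{for all }T\subset S.$$

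On $\mathcal B$ we have |U∩S| ≤ 3sK and $(w-w_0)|U\cap C|\le2\varepsilon sK\sqrt L$. Since $p'/\sqrt{\kappa b}=(1+o(1))r/K$, for large b,

$$\max_{\mathcal B}(H-H_0)\le9rs^2K+2\varepsilon sK\sqrt L+\frac n{\sqrt{\kappa b}}+o(n)\le12\varepsilon sK\sqrt L.\tag{9}$$

The constant δ/200 in (3) equals 25ε. Lemma 1 therefore gives

$$\mathbb P(U_t\in\mathcal B)\le e^{-13\varepsilon sKL}\qquad\text{for every }t.$$

By (2), the chain starts with $|U_0\cap R|<sK$ except with probability $e^{-\delta sKL/4}$. It cannot jump over $\mathcal B$. A union bound over t shows that $|U_t\cap R|$ stays below sK with the stated probability. This implies $|U_t\cap S|\le2sK$ in both cases. □

In short, placing a node of S in U costs order √L. That cost must be paid by the cue weight, or by the attraction r|U∩S|/K of the members already found. The next theorem shows that paying it is enough. Its last step uses the entropy argument for locally stationary distributions of Liu et al. [18].

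**Theorem 2** *Let κ be smaller than an absolute constant, and let r ≤ 1/κ. Put γ = αβ and η = (500√L/r)². Assume*

$$\alpha(1-\beta)\le\tfrac12,\qquad \gamma\ge\frac{500\sqrt L}{r},\qquad 80\sqrt{L/\gamma}\le w\le\frac r8,\qquad \theta\ge\sqrt L.$$

*For b sufficiently large, there is a constant M, independent of n, such that the following holds whp. From every starting set, Algorithm 1 stopped at a uniformly random time in [0, Mθn] satisfies |UΔS| ≤ 2ηK with probability at least 1−κ.*

*Proof:* Condition on S. Let A be the adjacency matrix of G, and put

$$\zeta_i(U)=(\kappa b)^{-1/2}\sum_{l\in U}(A_{il}-\mathbb EA_{il}).$$

Fix τ ∈ (0,1] and a set T of ⌈τK/2⌉ nodes. For large b, the sum $\sum_{i\in T}\zeta_i(U)$ has variance at most 3|T|. By Bernstein's inequality, its absolute value exceeds $6\sqrt{|T|KL}$ with probability at most $2e^{-5KL}$. There are at most $e^{4KL}$ pairs (T,U). Thus whp, for every K-set U,

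$$\#\{i:|\zeta_i(U)|>9\sqrt{L/\tau}\}\le\tau K.\tag{10}$$

We use (10) for three values of τ.

Write x = |U∩S|/K. For large b, exchanging i ∈ U for j ∉ U raises H by at least

$$rx(\sigma_j-\sigma_i)+w(c_j-c_i)+\zeta_j(U)-\zeta_i(U)-1.$$

Call the exchange *good* if it raises H by at least 20√L. We claim that every U with x < 1−η has at least $\eta^2K^2/20$ good exchanges. In each case below we discard the nodes counted in (10). Note that η ≤ γ² ≤ 1, and that |U∖(S∪C)| ≥ K/5 whenever x ≤ 1/4.

- *Case x ≤ γ/4.* Take τ = γ/10, j ∈ (S∩C)∖U and i ∈ U∖(S∪C). At least 0.6γK choices of j and K/10 choices of i remain. The gain is at least $w-58\sqrt{L/\gamma}-1$.
- *Case γ/4 < x ≤ 1/4.* Take τ = 1/10, j ∈ S∖U and i ∈ U∖(S∪C). At least 0.65K and K/10 choices remain. The gain is at least $r\gamma/4-58\sqrt L-1$.
- *Case 1/4 < x < 1−η.* Take τ = η/2, j ∈ S∖U and i ∈ U∖S. At least ηK/2 choices of each remain. The gain is at least $r/4-w-18\sqrt{2L/\eta}-1\ge r/16-1$.

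Each gain is at least 20√L, which proves the claim. Since r ≤ 1/κ, the good exchanges form a fraction at least $\kappa\eta^2/20\ge\kappa^5$ of the proposals from such a U.

Let $\nu_t$ be the law of the chain at time t, and let $J_t(U,U')$ be the probability flux from U to U′. By reversibility, the relative entropy $D(\nu_t\|\pi)$ decreases at rate

$$\mathcal E_t=\sum_{\{U,U'\}}\big(J_t(U,U')-J_t(U',U)\big)\log\frac{J_t(U,U')}{J_t(U',U)}.$$

Let $f_t$ be the total flux along good exchanges, and $\bar f_t$ the total flux along their reversals. Good exchanges are always accepted, so

$$f_t\ge\kappa^5\,\nu_t(x<1-\eta),\qquad \bar f_t\le e^{-20\theta\sqrt L}\le\kappa^{20}.$$

Every term of $\mathcal E_t$ is nonnegative. The log-sum inequality gives $\mathcal E_t\ge(f_t-\bar f_t)\log(f_t/\bar f_t)$, and hence $f_t\le e\kappa^{20}+2\mathcal E_t$. Moreover, whp,

$$\int_0^\infty\mathcal E_t\,dt\le\log\frac1{\min_U\pi(U)}\le n+\theta\max_UH(U)=O(\theta n).$$

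The average of $\nu_t(x<1-\eta)$ over [0, Mθn] is therefore at most $e\kappa^{15}+O(\kappa^{-5}/M)$. This is below κ for large M. □

## V. Comparison with Belief Propagation

Theorem 1 of [1] bounds the expected error $|\hat S\Delta S|/K$ of BP, as n → ∞ and then b → ∞. For α ≤ 1, that bound is at most

$$4\kappa^{-1/2}e^{-\alpha\beta^2r^2/8}.$$

It tends to zero as κ → 0 whenever αβ² ≥ 5L/r². The largest possible value of this error is 2.

**Corollary 1** *Fix λ > 0. Let n → ∞, then b → ∞, then κ → 0.*

*(i) Fix α ∈ (0,1] and β ∈ (0,1). Run Algorithm 1 on the exact posterior, started from μ with $w_0=0$. Its error tends to 2, uniformly over a time $e^{\Omega(n)}$, while the error of BP tends to 0.*

*(ii) Fix β ∈ (0,1] and let α = α(κ) ≤ 1/2. There are absolute constants $0<k_1<k_2$ with the following properties. If $\alpha\beta\le k_1\sqrt{\kappa L/\lambda}$, then for every θ and w there is a start from which the error of Algorithm 1 tends to 2, uniformly over a time $e^{\Omega(n)}$. If $\alpha\beta\ge k_2\sqrt{\kappa L/\lambda}$, then with θ = r, w = r/8 and the stopping rule of Theorem 2, its error tends to 0 in time O(n) from every start.*

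*Proof:* For fixed λ we have $r\sim\sqrt{\lambda/\kappa}$. So Theorem 1 applies with δ = 1/4, and s → 0. In (i), equation (1) gives w = (1+o(1))L/r = o(√L), which is case (A). The first half of (ii) is case (B). For the second half, the hypotheses of Theorem 2 hold for small κ, and η → 0. □

For fixed β, BP thus succeeds with α of order κL/λ, whereas these chains need the square root of that order. For fixed α and β with α(1−β) ≤ 1/2, the two theorems place the critical cue weight at order √L. The Bayes weight is too small by a factor of order r/√L. A benefit from mismatched parameters was observed numerically for hidden cliques, without cues, in [19].

**Corollary 2** *Let α = w = 0 and $3\sqrt L\le r\le\kappa^{-1+\delta}$, with κ, b, ε and s as in Theorem 1. Whp there is a K-set $U^*$ with $|U^*\cap S|<sK$ such that*

$$\min\{H(U^*),H(S)\}\ge\max_{sK\le|U\cap S|\le2sK}H(U)+\varepsilon sK\sqrt L.$$

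*Proof:* Take θ = n, so that soft maxima are within 1 of maxima. By (3) and (9),

$$\max_{\mathcal B}H\le\max H_0-13\varepsilon sK\sqrt L+1.$$

Let $U^*$ be a uniformly random maximizer of $H_0$. Then $H(U^*)\ge\max H_0$, and Lemma 2 gives $|U^*\cap S|<sK$ whp.

Now subtract the constant $q\binom K2/\sqrt{\kappa b}$ from all scores. Then H(S) = rK/2 + o(n) whp. By Step 4 and the Gaussian maximum bound,

$$\max H_0\le K\sqrt{2L}+O_\kappa(b^{-1/6})n+o(n).$$

Since r ≥ 3√L, we get $H(S)\ge\max H_0$ for large b. □

The same conclusion holds in the Gaussian model of [13]. There the planted term is exactly $r|U\cap S|^2/(2K)$, and (8) applies directly.

## VI. Conclusions

At large degree and small κ, imperfect cues remove the detectability barrier for BP, but they leave an exponentially deep trap in the posterior. Among the weighted scores considered here, avoiding the trap requires both a correct-cue fraction of order √(κ log(1/κ)/λ) and a cue weight well above the Bayes value. We have determined these thresholds up to constant factors, the second for a fixed fraction of cues. The sharp constants, and the behaviour from a uniformly random start, remain open.
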